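\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\X}{\boldsymbol{X}_{n}}
\newcommand{\M}{\mathcal{M}_{m}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\head}[1]{\medskip\noindent\textsc{#1}}

\begin{document}

\title{\bf\Large Discovery probabilities under Gibbs-type priors:\\
sharp large sample limits for credible intervals based on moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Under a Gibbs-type prior with index $\sigma\in(0,1)$, the probability $D_n(0)$ of discovering a new species after $n$ draws has explicit posterior moments. Arbel, Favaro, Nipoti and Teh proposed to recover credible intervals from about ten of them. We determine how accurate such a recovery can be in large samples. Take a two-parameter Poisson--Dirichlet or a normalized generalized Gamma prior and a typical sample from it. Consider all Gibbs-type priors with index $\sigma$ that give the same first $2m$ posterior moments. The total variation diameter of their posteriors converges as $n\to\infty$, and as $m\to\infty$ the limit is asymptotic to
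\[
\frac{4}{\pi(2-\sigma)^{3/2}}\left(\frac{\sigma}{2-\sigma}\right)^{m}.
\]
We also find the exact asymptotic range of the posterior probability of a one-sided credible interval. In the same iterated limit, and over priors within a bounded factor of the given one, a polynomial approximation has the optimal order of Kolmogorov error when the variance of its weight function is reduced by the factor $1-\sigma/2$. A weight function matched to the posterior variance is exponentially worse. For priors with a prescribed number of derivatives we find the optimal order of the error in the sample size.

\medskip
\noindent\textsc{Keywords}: Asymptotics; Bayesian nonparametrics; credible intervals; discovery probability; Gaussian mixtures; Gibbs-type priors; lower bounds; moment problem.

\section{Introduction}

A sample $\X=(X_1,\ldots,X_n)$ is drawn from a population whose species have unknown proportions. For $l=0,1,\ldots,n$, the $l$-discovery $D_n(l)$ is the total proportion of the species that appear exactly $l$ times in $\X$. In particular, $D_n(0)$ is the chance that the next draw reveals a new species. Its estimation goes back to Good (1953), and its Bayesian nonparametric treatment to Lijoi et al.\ (2007). Recent frequentist results for general $l$ can be found in Yi and You (2026).

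Arbel et al.\ (2017) studied credible intervals for $D_n(l)$ under Gibbs-type priors. They identified the posterior for the two-parameter Poisson--Dirichlet (PD) prior and for the normalized generalized Gamma (GG) prior. For the rest of the class they computed the posterior moments and suggested reconstructing the posterior from finitely many of them, with ten moments as a rule of thumb. This paper asks how far that approach can go. We measure what $r$ moments leave undetermined, which gives a lower bound for every reconstruction, and we show how the order of this bound can be attained.

\subsection{Preliminaries on the moments of $D_n(l)$}

Fix $\sigma\in(0,1)$, and let $f_\sigma$ be the density with Laplace transform $\exp\{-\lambda^\sigma\}$. Throughout, a \emph{prior} is a Gibbs-type prior with this index and a fixed nonatomic base measure, specified by a function $h\geq0$ with $\int hf_\sigma=1$ (Pitman, 2003; Gnedin and Pitman, 2006). Its weights are
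\begin{equation}\label{eq:V}
V_{n,k}=\frac{\sigma^k}{\Gamma(n-\sigma k)}\int_0^\infty\!\!\int_0^1
h(t)t^{-\sigma k}(1-x)^{n-\sigma k-1}f_\sigma(xt)\,\ddr x\,\ddr t,
\end{equation}
and they satisfy $V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1}$. The PD prior has $h(t)\propto t^{-\theta}$ with $\theta>-\sigma$. The normalized GG prior has $h(t)\propto\edr^{-\tau t}$ with $\tau>0$.

Let $\X$ contain $k_n$ species, of which $m_{l,n}$ have frequency $l$. Write $(a)_j=a(a+1)\cdots(a+j-1)$. By Section 2 of Arbel et al.\ (2017), for $l\geq1$,
\begin{equation}\label{eq:mom}
\begin{split}
\E[(1-D_n(0))^j\,|\,\X]&=(n-\sigma k_n)_j\,V_{n+j,k_n}/V_{n,k_n},\\
\E[D_n(l)^j\,|\,\X]&=((l-\sigma)m_{l,n})_j\,V_{n+j,k_n}/V_{n,k_n}.
\end{split}
\end{equation}
Call two priors \emph{$r$-equivalent} at $\X$ if they give the same first $r$ posterior moments of $D_n(0)$. By \eqref{eq:mom} and the recursion, such priors share all the ratios $V_{n+j,k_n+i}/V_{n,k_n}$ with $0\leq i\leq j\leq r$. They therefore agree on the first $r$ moments of every $D_n(l)$, and on the predictive law of the next $r$ draws.

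The polynomial method (Provost, 2005; Arbel et al., 2016) starts from a weight function, which for us is a Beta density. Its \emph{approximant of order $r$} is the weight multiplied by the unique polynomial of degree at most $r$ that reproduces the posterior moments of orders $0,\ldots,r$.

\subsection{Contributions and outline}

Our asymptotic results concern a fixed reference prior $h$ and a sequence of samples. Put
\[
w_n=\frac{\sigma k_n}{n},\qquad s_n^2=\frac{w_n(1-w_n)}{n+1},\qquad
Y_n=\frac{D_n(0)-w_n}{s_n}.
\]
We use the following assumption.
\begin{itemize}
\item[(A)] $k_n\to\infty$, $w_n\to w\in[0,\sigma]$, and under $h$ every posterior moment of $Y_n$ converges to the corresponding standard normal moment.
\end{itemize}
For the PD prior the last requirement follows from the first two. For the normalized GG prior, and for any bounded, positive and continuous $h$, (A) holds with $w=0$ whenever $k_n/n^\sigma$ has a finite positive limit. Both facts are checked in the Appendix. Such a limit exists for almost every sample sequence from any prior in the class (Pitman, 2003, Proposition 13). The case $w>0$ describes samples in which a positive fraction of the observations are distinct. Define
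\begin{equation}\label{eq:rho}
\rho=\frac{\sigma(1-w)}{1-\sigma w},\qquad \kappa=\frac{\rho}{2-\rho}.
\end{equation}
Thus $0<\kappa<\rho<1$, and $\rho=\sigma$ when $w=0$.

Theorem 1 shows that, as $n\to\infty$, the priors that are $2m$-equivalent to $h$ leave an ambiguity of order $\kappa^m$ in total variation, and of order $\kappa^m/\sqrt m$ in the level of a one-sided credible interval. It gives both constants as $m\to\infty$. Theorem 2 shows that the second order is minimax over priors within a bounded factor of $h$, and that a simple change of the weight function attains it. Theorem 3 treats smooth priors. In these theorems $n$ tends to infinity with $r$ fixed, and the competing priors may depend on $(n,k_n)$, as is usual in a worst-case analysis. We make no claim for $r$ growing with $n$ at a prescribed rate.

The closest earlier work is of three kinds. First, Arbel and Favaro (2021) expand the predictive probabilities for smooth $h$, and Contardi et al.\ (2025) give Gaussian credible intervals for the number of unseen species under the PD prior. These results concern a specified prior, and not the information carried by its moments.

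Second, the Chebyshev--Markov--Stieltjes inequalities describe what moments say about an unrestricted distribution function (Akhiezer, 1965; Lindsay and Basak, 2000). For $2m$ normal moments the gap is of order $m^{-1/2}$. The exponential factor in our results is due to the Gibbs structure.

Third, our limiting problem is one of moment matching for Gaussian mixtures. When the mixing law is the $m$-point Gauss--Hermite rule, a bound of Wu and Verd\'u (2010) gives a total variation error $O(\rho^m)$, and the ratio $\kappa$ also appears in their paper. Wu and Yang (2020) give general upper bounds, and Ma et al.\ (2024) study best approximation by finite mixtures. Proposition 2 gives the leading term for \emph{all} mixing laws with the prescribed normal moments simultaneously, and hence the exact asymptotic diameter of the class. We have not found this in the literature. Its proof uses two classical tools, Weyl's disc and the Plancherel--Rotach formula.

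Section 2 contains the results on $r$-equivalent priors, Section 3 those on optimal reconstruction, and Section 4 some numerical values. Proofs are in the Appendix.

\section{Credible intervals from $r$ moments}

Let $F_{n,h}$ be the posterior distribution function of $D_n(0)$ under $h$. We begin with a finite sample example. It shows that no number of moments gives a guarantee over the whole class of priors.

\head{Proposition 1.} For every sample $\X$, every $r\geq1$ and every $\varepsilon\in(0,1)$, there are two $r$-equivalent priors $h_1,h_2$ and a point $x$ such that $F_{n,h_1}(x)>1-\varepsilon$ and $F_{n,h_2}(x)<\varepsilon$.
\medskip

In particular, two priors with the same ten moments can have disjoint equal-tailed $95\%$ credible intervals. A positive result must therefore restrict the priors, or refer to the moments actually obtained. We take the second route first.

For $\alpha\in(0,1)$, let $x_{n,\alpha}$ be the $\alpha$-quantile of $F_{n,h}$. Define
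\[
\Delta_{n,r}(\alpha)=\sup|F_{n,h_1}(x_{n,\alpha})-F_{n,h_2}(x_{n,\alpha})|,\qquad
\Theta_{n,r}=\sup d_{\mathrm{TV}}(F_{n,h_1},F_{n,h_2}),
\]
where both suprema are over priors $h_1,h_2$ that are $r$-equivalent to $h$, and $d_{\mathrm{TV}}$ is half the $L^1$ distance between the densities. Any procedure that uses the prior only through $r$ moments returns the same answer for all these priors. Its worst error is therefore at least $\Delta_{n,r}(\alpha)/2$ at $x_{n,\alpha}$, and at least $\Theta_{n,r}/2$ in total variation. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z_\alpha=\Phi^{-1}(\alpha)$.

\head{Theorem 1.} Assume (A). For every $r\geq2$ and $\alpha\in(0,1)$, the limits $\Delta_r(\alpha)=\lim_n\Delta_{n,r}(\alpha)$ and $\Theta_r=\lim_n\Theta_{n,r}$ exist. They depend on $r$ only through $m=\lfloor r/2\rfloor$ and, as $r\to\infty$,
\begin{equation}\label{eq:main}
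\Delta_r(\alpha)\sim\frac{2}{(2-\rho)^{3/2}}\,
\phi\!\left(\frac{z_\alpha}{\sqrt{2-\rho}}\right)\frac{\kappa^m}{\sqrt m},
\qquad
\Theta_r\sim\frac{4\,\kappa^m}{\pi(2-\rho)^{3/2}}.
\end{equation}

Thus $\Theta_r\leq\varepsilon$ first holds at $r=2\log(1/\varepsilon)/\log(1/\kappa)+O(1)$ as $\varepsilon\to0$. A final moment of odd order adds nothing in the limit.

Theorem 1 rests on a description of the limiting posteriors. Let $\M$ be the set of probability laws on $\mathbb R$ whose first $2m-1$ moments are standard normal, and whose $2m$-th moment is at most the standard normal one. For a law $\mu$, let $F_\mu$ and $p_\mu$ be the distribution function and the density of
\begin{equation}\label{eq:Y}
Y=\sqrt\rho\,U+\sqrt{1-\rho}\,Z,
\end{equation}
where $U\sim\mu$ and $Z\sim N(0,1)$ are independent. We prove that the limiting posteriors of $Y_n$ under $r$-equivalent priors are exactly the $F_\mu$ with $\mu\in\M$. To leading order, this infinite-dimensional family is a two-dimensional disc.

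\head{Proposition 2.} Let $\rho\in(0,1)$ and $\kappa=\rho/(2-\rho)$, and put
\[
\omega_m=2\sqrt{\frac{m}{2-\rho}},\qquad
\mathcal A(z)=\frac{2}{(2-\rho)^2}\,\phi\!\left(\frac{z}{\sqrt{2-\rho}}\right).
\]
There are maps $\xi_m$ from $\M$ onto the closed unit disc of $\mathbb C$ with the following property. As $m\to\infty$, uniformly in $\mu,\mu'\in\M$, and with $\delta=\xi_m(\mu)-\xi_m(\mu')$,
\begin{gather}
\int\bigl|p_\mu(z)-p_{\mu'}(z)-(-\kappa)^m\mathcal A(z)\Re(\delta\edr^{\iu\omega_mz})\bigr|\,\ddr z=o(\kappa^m),\label{eq:dens}\\
\sup_z\Bigl|F_\mu(z)-F_{\mu'}(z)-(-\kappa)^m\frac{\mathcal A(z)}{\omega_m}\Im(\delta\edr^{\iu\omega_mz})\Bigr|=o\!\left(\frac{\kappa^m}{\sqrt m}\right).\label{eq:cdf}
\end{gather}

The same analysis applies to species that have already been observed, with a smaller value of $\rho$.

\head{Proposition 3.} Assume (A) and fix $l\geq1$. Suppose that $m_{l,n}\to\infty$ and $(l-\sigma)m_{l,n}/n\to w_l<1-w$. Define $\Delta_{n,r}(\alpha)$ and $\Theta_{n,r}$ with $D_n(l)$ in place of $D_n(0)$, and put
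\[
\rho_l=\rho\,\frac{w\,w_l}{(1-w)(1-w_l)}.
\]
If $\rho_l>0$, Theorem 1 holds with $\rho_l$ and $\rho_l/(2-\rho_l)$ in place of $\rho$ and $\kappa$. If $\rho_l=0$, both quantities tend to zero for every $r\geq2$.

\section{Optimal reconstruction from $r$ moments}

A \emph{rule} $\hat F$ turns the first $r$ posterior moments of $D_n(0)$ into a function on $[0,1]$. It may depend in any way on the sample, on $\sigma$ and on a given class $\mathcal H$ of priors. Define
\[
R_{n,r}(\hat F,\mathcal H)=\sup_{h'\in\mathcal H}\ \sup_x|\hat F(x)-F_{n,h'}(x)|,\qquad
R_{n,r}(\mathcal H)=\inf_{\hat F}R_{n,r}(\hat F,\mathcal H),
\]
where $\hat F$ is evaluated at the moments given by $h'$.

For $M>1$, let $\mathcal H_M$ consist of the priors proportional to $hg$ with $1\leq g\leq M$. This is a density ratio class in the sense of DeRobertis and Hartigan (1981). We compare the distribution functions of two approximants of order $r$.
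\begin{itemize}
\item The \emph{matched} rule $\hat F^{\mathrm{mat}}$ uses the Beta weight that has the posterior mean and variance.
\item The \emph{reduced} rule $\hat F^{\mathrm{red}}$ uses the Beta weight with mean $w_n$ and variance $(1-\rho_n/2)s_n^2$. Here $\rho_n$ is given by \eqref{eq:rho} with $w_n$ in place of $w$.
\end{itemize}

\head{Theorem 2.} Assume (A) and let $M>1$. There are constants $c,C>0$, depending only on $\rho$ and $M$, such that for every $r\geq2$
\begin{gather}
c\,\frac{\kappa^{r/2}}{\sqrt r}\leq\liminf_nR_{n,r}(\mathcal H_M)
\leq\limsup_nR_{n,r}(\hat F^{\mathrm{red}},\mathcal H_M)\leq C\,\frac{\kappa^{r/2}}{\sqrt r},\label{eq:minimax}\\
\liminf_nR_{n,r}(\hat F^{\mathrm{mat}},\mathcal H_M)\geq c\,\frac{\rho^{r/2}}{r}.\label{eq:matched}
\end{gather}
If $\rho>1/2$ and $M$ is large enough, depending on $\rho$, the left side of \eqref{eq:matched} is unbounded in $r$.
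\medskip

Hence the order of $\Delta_r(\alpha)$ in Theorem 1 is already forced by priors within any fixed factor $M>1$ of $h$. Since $\kappa<\rho$, the matched rule misses this order by an exponential factor. The last assertion reflects Cram\'er's condition for the convergence of Gram--Charlier series (Cram\'er, 1946, Section 17.6). Rescaling a Hermite basis is also a known device in numerical analysis (Tang, 1993). Theorem 2 identifies a scale at which no other use of the moments, linear or not, has a better order.

The unfavourable priors in Theorem 2 oscillate more rapidly as $n$ grows. We next show that the base $\kappa$ persists under smoothness assumptions. For an integer $\beta\geq1$ and a fixed $\theta>-\sigma$, let $\mathcal S_\beta$ consist of the priors proportional to
\[
t^{-\theta}\{1+g(\log t)\},\qquad g\in C^\beta(\mathbb R),\quad\max_{0\leq i\leq\beta}\|g^{(i)}\|_\infty\leq\tfrac12 .
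\]

\head{Theorem 3.} Suppose that $k_n\to\infty$ and $w_n\to w$, and let $r\geq1$. If $r<\beta$, then $k_n^{(r+1)/2}R_{n,r}(\mathcal S_\beta)$ is bounded away from zero and infinity as $n\to\infty$. If $r\geq\beta$, then
\[
c\,r^{-(\beta+1)/2}\kappa^{r/2}\leq\liminf_nk_n^{\beta/2}R_{n,r}(\mathcal S_\beta)
\leq\limsup_nk_n^{\beta/2}R_{n,r}(\mathcal S_\beta)\leq C\,r^{(\beta-1)/2}\kappa^{r/2},
\]
where $c,C>0$ depend only on $\sigma$, $w$ and $\beta$.
\medskip

Each additional moment thus gains a factor of order $k_n^{-1/2}$ until the smoothness of the prior is used up. Further moments improve only the constant, at the geometric rate of Theorem 1 up to powers of $r$.

\section{Illustrations}

We consider ten moments, so that $m=5$. The Gauss--Hermite rules with five and six nodes both belong to $\mathcal M_5$. If a rule has nodes $u_i$ and weights $\lambda_i$, the corresponding limiting posterior puts mass $\sum_i\lambda_i\Phi\{(\sqrt\rho\,u_i-1.96)/\sqrt{1-\rho}\}$ above $1.96$. The reference posterior puts mass $0.025$ there. Table 1 reports these values, together with the leading terms of \eqref{eq:main}. The latter are asymptotic approximations, not bounds.

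\begin{center}
Table 1: Large sample ambiguity left by ten moments.\\[4pt]
\begin{tabular}{|c|cc|cc|}
\hline
&\multicolumn{2}{c|}{mass above $1.96$}&\multicolumn{2}{c|}{leading term}\\
$\rho$&five nodes&six nodes&$\Delta_{10}(0.975)$&$\Theta_{10}$\\
\hline
0.5&0.025&0.025&0.0002&0.003\\
0.8&0.021&0.027&0.007&0.13\\
0.9&0.015&0.029&0.020&0.40\\
\hline
\end{tabular}
\end{center}

These values support the rule of ten moments at $\rho=0.5$. At $\rho=0.9$, priors with the same ten moments can disagree on the tail probability by a factor close to two.

The third simulated sample in Table 1 of Arbel et al.\ (2017) has $n=1000$, $k_n=656$ and fitted index $0.910$. This gives $\rho_n\approx0.80$. At $\rho=0.8$, Theorem 2 shows that the matched rule needs, as the required error tends to zero, at least $\log\kappa/\log\rho\approx1.8$ times as many moments as the reduced rule.

\appendix
\section{Appendix}

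Section A.1 describes the large sample posteriors. Section A.2 collects facts on Hermite polynomials, and Section A.3 proves the results of Sections 2 and 3.

\subsection{Large sample posteriors}

Put $b=n-\sigma k_n$. By \eqref{eq:V} and \eqref{eq:mom}, the posterior of $D_n(0)$ is the first marginal of a pair $(D_n(0),T)$ with density proportional to
\begin{equation}\label{eq:joint}
h(t)t^{-\sigma k_n}(1-x)^{b-1}f_\sigma(xt),\qquad 0<x<1,\ t>0.
\end{equation}
Indeed, the two laws on $[0,1]$ have the same moments. The conditional law of $D_n(0)$ given $T$ does not depend on $h$.

\head{Lemma 1.} Suppose that $k_n\to\infty$ and $w_n\to w$. There are numbers $c_n$ and $t_n$, asymptotic to positive multiples of $\sqrt{k_n}$ and $n/k_n^{1/\sigma}$, with the following property. Let $U_n=-c_n\log(T/t_n)$, and let $\Pi_n(u,\cdot)$ be the law of $Y_n$ given $U_n=u$.
\begin{itemize}
\item[(i)] If $u_n\to u\in\mathbb R$, then $\Pi_n(u_n,\cdot)\to N(\sqrt\rho\,u,1-\rho)$ in total variation.
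\item[(ii)] If $|u_n|\to\infty$, then $\Pi_n(u_n,I)\to0$ for every bounded interval $I$.
\end{itemize}

\noindent\textsc{Proof.} Put $\gamma=\sigma/(1-\sigma)$. The density $f_\sigma$ is positive and continuous on $(0,\infty)$. For positive constants $a_0,a_1,a_2$, it is asymptotic to $a_1x^{-1-\gamma/2}\exp\{-a_0x^{-\gamma}\}$ at zero and to $a_2x^{-1-\sigma}$ at infinity (Zolotarev, 1986, Chapter 2). Let $L(x)=f_\sigma(x)\exp\{a_0x^{-\gamma}\}$. Then $s\mapsto\log L(\edr^s)$ is uniformly continuous. Hence, uniformly in $x>0$,
\begin{equation}\label{eq:L}
L(vx)/L(x)\to1\quad(v\to1),\qquad L(vx)/L(x)\leq C(v^C+v^{-C})\quad(v>0).
\end{equation}

Let $\epsilon=s_n/w_n$, $\epsilon'=s_n/(1-w_n)$ and $A=(b-1)\epsilon'$. Then $\epsilon^2\sim(1-w)/(\sigma k_n)$, $\epsilon'\to0$, $A\epsilon\to1-w$ and $A\epsilon'\to w$. Define $u$ and $\eta$ as functions of $t$ by
\[
a_0\gamma\epsilon\,(w_nt)^{-\gamma}=A\exp\left\{\frac{\sqrt\rho\,u}{(1-\rho)A}\right\}=A+\eta.
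\]
This has the form $u=-c_n\log(t/t_n)$, with $c_n$ and $t_n$ as stated. By \eqref{eq:joint}, the density of $\Pi_n(u,\cdot)$ at $y$ is proportional to $\edr^{\ell(y)}L(vw_nt)/L(w_nt)$, where $v=1+\epsilon y$, $\ell(0)=0$ and
\[
\ell'(y)=(A+\eta)v^{-\gamma-1}-\frac{A}{1-\epsilon'y}.
\]
Note that $(\gamma+1)(1-w)+w=1/(1-\rho)$. Thus, uniformly in $u$ and for bounded $y$,
\begin{equation}\label{eq:slope}
\ell'(y)=\eta\{1+o(1)\}-\frac{y}{1-\rho}+o(1).
\end{equation}

In case (ii), $|\eta|\to\infty$ because $A\to\infty$. By \eqref{eq:L} and \eqref{eq:slope}, the mass of $[-a,a]$ is then negligible compared with that of $[-a-2,a+2]$, for every $a>0$.

In case (i), $\eta\to\sqrt\rho\,u/(1-\rho)$, so the unnormalized density converges pointwise to the required Gaussian function. It remains to dominate it. Both $\ell'$ and $v\ell'$ are decreasing in $y$. Hence there is $y_0$ such that, for large $n$, $\ell'\leq-1$ for $y\geq y_0$ and $\ell'\geq1/v$ for $y\leq-y_0$. On the first range $(\ell+C\log v)'\leq-1/2$, and on the second $(\ell-C\log v)'\geq1/2$. By \eqref{eq:L}, the unnormalized density is at most $C'\edr^{-|y|/2}$.\qed

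We record three consequences.

\smallskip\noindent\emph{(C1) Arbitrary priors.} Consider a sequence of priors under which the posteriors of $Y_n$ are tight. By (ii), $U_n$ is tight. Suppose that its law converges weakly to $\mu$ along a subsequence. By (i) and Skorokhod's representation, $(U_n,Y_n)$ converges in law to the pair $(U,Y)$ of \eqref{eq:Y}, and the law of $Y_n$ converges to $F_\mu$ in total variation.

\smallskip\noindent\emph{(C2) The reference prior.} Assume (A), and write $\E_n$ for posterior expectation under $h$. Characteristic functions show that the only possible limit in (C1) is $\mu=N(0,1)$. From now on $U\sim N(0,1)$, and $Y$ is given by \eqref{eq:Y}. Suppose that continuous functions $e_n$ converge to $e$ locally uniformly, and that $\sup_n\E_n[e_n(U_n)^2]<\infty$. The argument of (C1), with uniform integrability, gives
\[
\E_n[e_n(U_n);Y_n\in\cdot\,]\longrightarrow\E[e(U);Y\in\cdot\,]
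\]
in total variation and with all moments. Multiplying $h(t)$ by a bounded positive function of $u=-c_n\log(t/t_n)$, and normalizing, gives another prior. Its posterior is that of $h$ tilted by the same function of $U_n$.

\smallskip\noindent\emph{(C3) Verification of (A).} Under the PD prior, the posterior of $D_n(0)$ is Beta with parameters $(\theta+\sigma k_n,b)$ (Arbel et al., 2017, Proposition 1). Both parameters diverge, so the moments of $Y_n$ converge to the normal ones. This includes $h\equiv1$. If $k_n/n^\sigma$ has a finite positive limit, then so has $t_n$. By (C1), $T$ then converges in probability to $\lim t_n$ under $h\equiv1$. Tilting by a bounded, positive and continuous $h(T)$ therefore leaves the limiting moments unchanged.

\smallskip
Fix a smooth function $\chi\geq0$ with compact support and $\chi(0)=1$.

\head{Lemma 2.} Assume (A). Let $e$ be bounded and continuous, with $\E[e(U)U^j]=0$ for $0\leq j\leq r$. There are polynomials $P_n$ of degree at most $r$, with coefficients tending to zero, such that $e_n=e+\chi P_n$ satisfies $\E_n[e_n(U_n)Y_n^j]=0$ for $0\leq j\leq r$ and all large $n$. If also $\inf(1+e)>0$, the priors proportional to $h(1+e_n)$ are $r$-equivalent to $h$ for large $n$. Their posteriors of $Y_n$ converge in total variation to $F_\mu$, where $\mu$ has density $(1+e)\phi$.

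\medskip\noindent\textsc{Proof.} The conditions form a linear system for the coefficients of $P_n$. The function $\E[Y^j\,|\,U]$ is a polynomial in $U$ of exact degree $j$. By (C2), the right side of the system therefore tends to zero. Its matrix tends to $(\E[\chi(U)U^iY^j])_{0\leq i,j\leq r}$. This limit is invertible, being a positive definite Gram matrix multiplied by an invertible triangular matrix. The remaining assertions follow from (C2).\qed

\subsection{Hermite polynomials}

Let $H_j$ be the monic Hermite polynomials for the weight $\phi$, so that $H_{j+1}=xH_j-jH_{j-1}$ and $H_j'=jH_{j-1}$. Put $\bar H_j=H_j/\sqrt{j!}$ and $\psi_j(x)=\bar H_j(x)\edr^{-x^2/4}$. We use the following standard facts (Szeg\H{o}, 1975):
\begin{gather}
\int\psi_i\psi_j=\sqrt{2\pi}\,\mathbf 1_{\{i=j\}},\quad
2\psi_j'=\sqrt j\,\psi_{j-1}-\sqrt{j+1}\,\psi_{j+1},\quad
\psi_j''=\Bigl(\frac{x^2}{4}-j-\frac12\Bigr)\psi_j,\label{eq:H1}\\
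\sup_x|\bar H_j(x)\phi(x)|\asymp(j+1)^{-1/4},\qquad
(-1)^j\bar H_{2j}(0)\asymp(j+1)^{-1/4}.\label{eq:H2}
\end{gather}
We also use the Plancherel--Rotach formula away from the zeros; see Deift et al.\ (1999) for complex arguments. For each $v_0>1$, uniformly in complex $v$ with $|v|\geq v_0$,
\begin{equation}\label{eq:PR}
H_m\bigl(\sqrt m\,(v+1/v)\bigr)=m^{m/2}\,\frac{v^m\exp\{m/(2v^2)\}}{\sqrt{1-v^{-2}}}\,\{1+o(1)\}.
\end{equation}

For a function $e$ of polynomial growth, put $J_e(z)=\E[e(U);Y\leq z]$.

\head{Lemma 3.} Let $r\geq1$.
\begin{itemize}
\item[(i)] Suppose that $|e(u)|\leq(1+|u|)^d$ for an integer $d\geq0$. Let $J_{e,r}$ be the distribution function of the approximant of order $r$ to the signed measure $\ddr J_e$, with weight $N(0,1-\rho/2)$. Then $\|J_e-J_{e,r}\|_\infty\leq C_{\rho,d}\,r^{(d-1)/2}\kappa^{r/2}$.
\item[(ii)] There is a smooth function $e^\ast_r$ such that $\E[e^\ast_r(U)U^j]=0$ for $0\leq j\leq r$, $\|(e_r^\ast)^{(i)}\|_\infty\leq C_ir^{i/2}$ for all $i\geq0$, and $|J_{e_r^\ast}(0)|\geq c_\rho r^{-1/2}\kappa^{r/2}$.
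\end{itemize}

\noindent\textsc{Proof.} Put $\lambda=\sqrt{1-\rho/2}$. Then $Y/\lambda=\sqrt\kappa\,(\sqrt2U)+\sqrt{1-\kappa}\,Z$. Mehler's formula, applied conditionally on $U$, gives
\begin{equation}\label{eq:mehler}
J_e(\lambda x)=q_0\Phi(x)-\sum_{j\geq1}\frac{\kappa^{j/2}q_j}{\sqrt j}\,\bar H_{j-1}(x)\phi(x),
\qquad q_j=\frac{1}{\sqrt{4\pi}}\int e(s/\sqrt2)\psi_j(s)\,\ddr s.
\end{equation}
Here $q_j=\E[e(U)\bar H_j(\sqrt2U)]$. To justify the interchange of sum and expectation, note that the three-term recurrence gives $\int s^{2i}\psi_j^2\leq C_ij^i$ for $j\geq1$. The Cauchy--Schwarz inequality with the weight $j+s^2$ then yields $\int(1+|s|)^d|\psi_j|\leq Cj^{d/2+1/4}$. Together with \eqref{eq:H2}, this gives absolute convergence and bounds the $j$-th term by $C\kappa^{j/2}j^{(d-1)/2}$. Since $\E[e(U)\bar H_j(Y/\lambda)]=\kappa^{j/2}q_j$, the terms with $j\leq r$ add up to $J_{e,r}(\lambda x)$. This proves (i).

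For (ii), we first show that $\|\psi_j'\|_\infty\leq C(j+1)^{1/4}$. By parity it suffices to consider $x\geq0$. The function $\psi_j'^2+(j+1/2-x^2/4)\psi_j^2$ decreases there by \eqref{eq:H1}, and its value at zero is $O(\sqrt{j+1})$ by \eqref{eq:H2}. This gives the bound for $x^2\leq4j+2$. Beyond that point $\psi_j\psi_j'$ increases to zero, so it is nonpositive and $\psi_j'^2$ decreases.

Now let $j$ be the even member of $\{r+2,r+3\}$, and put $e_r^\ast(u)=j^{-1/4}\psi_j'(\sqrt2u)$. The derivative bounds follow by differentiating the second identity in \eqref{eq:H1} repeatedly. The only nonzero coefficients in \eqref{eq:mehler} are $q_{j-1}$ and $q_{j+1}$, which gives the moment conditions. These two coefficients are of order $j^{1/4}$ and have opposite signs. The values $\bar H_{j-2}(0)$ and $\bar H_j(0)$ also have opposite signs. The two terms at $x=0$ therefore have the same sign, and \eqref{eq:H2} gives the lower bound.\qed

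\subsection{Proofs}

\textsc{Proof of Proposition 1.} By \eqref{eq:joint}, the set of posteriors is convex, and so is the set $\mathcal C\subset\mathbb R^r$ of their moment vectors. Under the PD prior, $\E[(1-D_n(0))^j\,|\,\X]=(b)_j/(\theta+n)_j$. For $0\leq j\leq r$ these functions of $\theta$ are linearly independent. Hence $\mathcal C$ lies in no affine hyperplane, and it has an interior point $\boldsymbol a_0$.

As $t\to\infty$, the integral $\int_0^1(1-x)^{b-1}tf_\sigma(xt)\,\ddr x$ stays bounded away from zero. Its part over $[x_0,1]$ is $O(t^{-\sigma})$ for every $x_0>0$. Thus priors supported on large values of $t$ have posteriors that approach the point mass at zero.

Choose such a posterior $G_2$, then $x>0$ with $G_2(x)<\varepsilon/2$, and then such a posterior $G_1$ with $G_1(x)>1-\varepsilon/2$. Their moment vectors $\boldsymbol a_1,\boldsymbol a_2$ can be taken so small that $\boldsymbol a_0-(2/\varepsilon-1)\boldsymbol a_i\in\mathcal C$ for $i=1,2$. Let $G_i'$ be a posterior with this last moment vector. The two posteriors $(1-\varepsilon/2)G_i+(\varepsilon/2)G_i'$ have the common moment vector $\varepsilon\boldsymbol a_0/2$, and they satisfy the required inequalities.\qed

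\noindent\textsc{Proof of Proposition 2.} For $\mu\in\M$ and nonreal $\zeta$, put
\[
C_\mu(\zeta)=\int\frac{\mu(\ddr u)}{\zeta-u},\qquad
W_\mu(\zeta)=\frac1{m!}\int\frac{H_m(u)^2}{\zeta-u}\,\mu(\ddr u).
\]
The quotient $\{H_m(\zeta)^2-H_m(u)^2\}/(\zeta-u)$ is a polynomial of degree $2m-1$ in $u$. Hence $H_m^2C_\mu-m!\,W_\mu$ is the same for all $\mu\in\M$.

Let $G_z(u)$ be the $N(\sqrt\rho\,u,1-\rho)$ density at $z$. It is entire in $u$ and decays along horizontal lines. Cauchy's formula on the strip $|\Im\zeta|<y$ gives, for any $y>0$,
\begin{equation}\label{eq:contour}
p_\mu(z)-p_{\mu'}(z)=-\frac1\pi\Im\int_{\mathbb R}G_z(x+\iu y)\,
\frac{m!\,(W_\mu-W_{\mu'})(x+\iu y)}{H_m(x+\iu y)^2}\,\ddr x.
\end{equation}
We take $y=\vartheta\sqrt m$, where $\vartheta=(1-\kappa)/\sqrt\kappa$. The point $\iu y$ corresponds to $v=\iu/\sqrt\kappa$ in \eqref{eq:PR}.

\smallskip\noindent\emph{Step 1: the range of $W_\mu(\iu y)$.} This is Weyl's disc (Akhiezer, 1965, Chapters 1 and 2). We include the argument for the class $\M$. Write $\zeta=\iu y$, $W=W_\mu(\zeta)$ and $\Lambda_m=\Im\{H_{m+1}(\zeta)/H_m(\zeta)\}$. The Christoffel--Darboux formula gives $y\sum_{j\leq m}|\bar H_j(\zeta)|^2=\Lambda_m|\bar H_m(\zeta)|^2$.

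In $L^2(\mu)$, the polynomials $\bar H_0,\ldots,\bar H_m$ are orthogonal and have norms at most one. For $j\leq m$ the quotient $\{\bar H_j(u)-\bar H_j(\zeta)\}/(\zeta-u)$ has degree less than $m$, so it is orthogonal to $H_m$. The function $f(u)=H_m(u)/(\zeta-u)$ therefore satisfies
\[
\int f\bar H_j\,\ddr\mu=\bar H_j(\zeta)\,\frac{m!\,W}{H_m(\zeta)}\quad(j\leq m),\qquad
\int|f|^2\,\ddr\mu=-\frac{m!\,\Im W}{y}.
\]
Bessel's inequality yields $\Lambda_m|W|^2\leq-\Im W$. Equivalently,
\begin{equation}\label{eq:disc}
W_\mu(\iu y)=-\iu\,\frac{1+\xi_m(\mu)}{2\Lambda_m}\qquad\text{with }|\xi_m(\mu)|\leq1.
\end{equation}
This defines $\xi_m$.

For real $a$, the zeros of $P=H_{m+1}-aH_m$ carry a positive quadrature rule for $\phi$ that is exact up to degree $2m$ (Akhiezer, 1965, Chapter 1). The polynomial $H_m(u)\{P(\zeta)-P(u)\}/(\zeta-u)$ has integral $m!$ under this rule. It follows that $1/W=H_{m+1}(\zeta)/H_m(\zeta)-a$. The $m$-point Gauss--Hermite rule belongs to $\M$ and has $W=0$. These laws give every point of the circle $|\xi_m|=1$, and convexity of $\M$ gives the whole disc.

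Finally, \eqref{eq:PR} may be differentiated, since it is a locally uniform statement about analytic functions. Hence $H_m'(\iu y)/H_m(\iu y)\sim-\iu\sqrt{m\kappa}$. Since $H_{m+1}=\zeta H_m-H_m'$, we obtain $\Lambda_m\sim\sqrt{m/\kappa}$.

\smallskip\noindent\emph{Step 2: the remaining factors.} Using $\rho/(1-\rho)=2\kappa/(1-\kappa)$, a direct calculation gives
\[
G_z(x+\iu y)=G_z(x)\exp\{m(1-\kappa)+\iu\omega_mz-2\iu\sqrt{m\kappa}\,x\}.
\]
Regard $\Psi=\log v+1/(2v^2)$ as a function of $v+1/v$. Then $\Psi'=1/v$, so that $\Psi'(\iu\vartheta)=-\iu\sqrt\kappa$ and $\Psi''(\iu\vartheta)=\kappa/(1+\kappa)=\rho/2$. By \eqref{eq:PR} and Stirling's formula, for fixed $x$,
\[
\frac{m!}{H_m(x+\iu y)^2}\sim(-\kappa)^m(1+\kappa)\sqrt{2\pi m}\,
\exp\{-m(1-\kappa)+2\iu\sqrt{m\kappa}\,x-\rho x^2/2\}.
\]
Consequently,
\begin{equation}\label{eq:am}
G_z(x+\iu y)\frac{m!}{H_m(x+\iu y)^2}
=(-\kappa)^m(1+\kappa)\sqrt{2\pi m}\;\edr^{\iu\omega_mz}G_z(x)a_m(x),
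\end{equation}
where $a_m$ does not depend on $z$, and $a_m(x)\to\edr^{-\rho x^2/2}$.

To dominate $a_m$, let $v+1/v=s+\iu\vartheta$ with $s$ real. Then $\kappa^{-1/2}\leq|v|\leq|s|+\vartheta+1$ and $\Re(1/v)=s/(1+|v|^2)$. Integrating in $s$ gives $\Re\{\Psi(s+\iu\vartheta)-\Psi(\iu\vartheta)\}\geq c\log(1+s^2)$. By the uniformity in \eqref{eq:PR}, for large $m$,
\begin{equation}\label{eq:dom}
|a_m(x)|\leq C(1+x^2/m)^{-2cm}\leq C(1+cx^2)^{-2}.
\end{equation}

\smallskip\noindent\emph{Step 3: conclusion.} The measure $H_m^2\mu/m!$ has mass at most one. Hence $|W_\mu(x+\iu y)-W_\mu(\iu y)|\leq|x|/y^2$. Together with \eqref{eq:disc} and \eqref{eq:dom}, this shows that
\[
\sqrt m\,a_m(x)(W_\mu-W_{\mu'})(x+\iu y)=-\frac{\iu\sqrt\kappa}{2}\bigl\{\delta\edr^{-\rho x^2/2}+b_m(x)\bigr\},
\]
where $\|b_m\|_1\to0$ uniformly in $\mu$ and $\mu'$. Moreover,
\[
(1+\kappa)\sqrt{\frac{\kappa}{2\pi}}\int G_z(x)\edr^{-\rho x^2/2}\,\ddr x=\mathcal A(z).
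\]
Substituting in \eqref{eq:contour} and using \eqref{eq:am}, we find
\[
p_\mu(z)-p_{\mu'}(z)=(-\kappa)^m\Re\bigl[\edr^{\iu\omega_mz}\{\delta\mathcal A(z)+B_m(z)\}\bigr],
\]
where $B_m(z)$ is a fixed multiple of $\int G_z(x)b_m(x)\,\ddr x$. The function $B_m$ and its first two derivatives tend to zero in $L^1$ and in $L^\infty$, uniformly in $\mu$ and $\mu'$. This proves \eqref{eq:dens}. Two integrations by parts on $(-\infty,z]$ give \eqref{eq:cdf}.\qed

\noindent\textsc{Proof of Theorem 1.} Take any sequence of priors that are $r$-equivalent to $h$. The first $2m$ posterior moments of $Y_n$ converge to the normal ones, so (C1) applies. Let $F_\mu$ be a subsequential limit. By uniform integrability and Fatou's lemma, $F_\mu$ belongs to $\M$. By \eqref{eq:Y} and Jensen's inequality, $\mu$ has a finite $2m$-th moment. The moments of $\mu$ and $F_\mu$ are related by a triangular system with positive diagonal, so $\mu\in\M$.

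Conversely, let $\mu\in\M$. Truncation and smoothing give continuous densities with compact support that converge weakly to $\mu$, together with their first $2m$ moments. We modify each of them twice. First add a bump of mass $O(a^{-2m})$ near a large point $a$, to make up the deficit of $\mu$ in the $2m$-th moment. Then add a bump of mass $O(|a'|^{-2m-1})$ near a point $a'$ of suitable sign and much larger modulus, to cancel the moment of order $2m+1$. Each step changes the moments of lower order by an arbitrarily small amount. We obtain continuous functions $g_i\geq0$ with compact support that converge weakly to $\mu$, and whose moments of orders $0,\ldots,2m+1$ converge to the normal ones.

Fix $\varepsilon\in(0,1)$. There are polynomials $Q_i\to0$ of degree at most $2m+1$ such that $(1-\varepsilon)g_i+\varepsilon\phi+\chi Q_i\phi$ has exactly these normal moments. For large $i$ this function has the form $(1+e)\phi$, with $e$ bounded and continuous and $1+e\geq\varepsilon/2$. Lemma 2 applies to it. The map $\mu\mapsto F_\mu$ is continuous from weak convergence to total variation. Letting $i\to\infty$ and $\varepsilon\to0$, a diagonal argument gives priors, $r$-equivalent to $h$, whose posteriors of $Y_n$ converge to $F_\mu$ along the full sequence.

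Since $(x_{n,\alpha}-w_n)/s_n\to z_\alpha$, the two limits exist and
\[
\Delta_r(\alpha)=\sup_{\mu,\mu'\in\M}|F_\mu(z_\alpha)-F_{\mu'}(z_\alpha)|,\qquad
\Theta_r=\sup_{\mu,\mu'\in\M}d_{\mathrm{TV}}(F_\mu,F_{\mu'}).
\]
In Proposition 2, $\delta$ ranges over the disc of radius two. Hence \eqref{eq:cdf} gives $\Delta_r(\alpha)\sim2\mathcal A(z_\alpha)\kappa^m/\omega_m$. Also, uniformly in $a\in\mathbb R$,
\[
\int\mathcal A(z)|\cos(\omega_mz+a)|\,\ddr z\longrightarrow\frac2\pi\int\mathcal A(z)\,\ddr z=\frac{4}{\pi(2-\rho)^{3/2}}.
\]
With \eqref{eq:dens}, this gives the formula for $\Theta_r$.\qed

\noindent\textsc{Proof of Proposition 3.} Put $a=(l-\sigma)m_{l,n}$. By \eqref{eq:mom}, under every prior the posterior of $D_n(l)$ is the law of $B(1-D_n(0))$, where $B$ is an independent Beta variable with parameters $(a,b-a)$. Both parameters diverge, so the standardized version $Z_n'$ of $B$ converges in total variation to a standard normal variable $Z'$.

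Given $Y_n=y$, the variable $\{nD_n(l)-a\}/\sqrt{a(1-w_l)}$ is an affine function of $Z_n'$. Its slope tends to $\sqrt{1-\nu}$ and its intercept to $-\sqrt\nu\,y$, locally uniformly in $y$, where $\nu=\rho_l/\rho<1$. Hence, whenever the posterior of $Y_n$ converges to $F_\mu$, this variable converges in total variation to the law \eqref{eq:Y} with $\rho_l$ in place of $\rho$ and with $\mu$ reflected. The class $\M$ is invariant under reflection, so the proof of Theorem 1 applies. If $\rho_l=0$, every limit is $N(0,1)$.\qed

\noindent\textsc{Proof of Theorem 2.} For the first inequality, apply Lemma 2 to $\delta e_r^\ast$, with $e_r^\ast$ from Lemma 3(ii). If $\delta>0$ is small enough, depending only on $M$, the resulting priors lie in $\mathcal H_M$ for large $n$. They are $r$-equivalent to $h$. Their distribution functions differ from $F_{n,h}$ at $w_n$ by $\delta|J_{e_r^\ast}(0)|+o(1)$. Every rule errs by at least half of this amount for one of the two priors.

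Next take any sequence of priors in $\mathcal H_M$. Their posteriors for $(U_n,Y_n)$ are at most $M$ times that of $h$. Along a subsequence, the law of $Y_n$ therefore converges, in total variation and with all moments, to $J_g$ for some $g$ with $0\leq g\leq M$.

On the scale of $Y_n$, each of the two Beta weights converges weakly and with all moments to a nondegenerate normal law. The coefficients of an approximant solve a linear system whose matrix is the moment matrix of the weight, so they converge too. The distribution functions of the approximants thus converge uniformly to that of the approximant to $J_g$ with the limiting normal weight. For the reduced rule this weight is $N(0,1-\rho/2)$. Lemma 3(i) with $d=0$ completes the proof of \eqref{eq:minimax}.

For \eqref{eq:matched}, let $j$ be the smallest odd integer above $r$, put $a=\sqrt j$, and let
\[
g(u)=1+\delta\bigl\{\sin(au)-a\edr^{(1-a^2)/2}\sin u\bigr\}.
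\]
The expression in braces is at most two in modulus. So the priors proportional to $hg$ lie in $\mathcal H_M$ for small $\delta$, depending only on $M$. By (C2), their limiting posterior is $J_g$. For even $i\geq2$ we have $\E[g(U)H_i(Y)]=0$, while for odd $i$
\[
\E[g(U)H_i(Y)]=\delta(-1)^{(i-1)/2}\rho^{i/2}\edr^{-a^2/2}(a^i-a).
\]
In particular $J_g$ has mean zero and variance one, so the limiting matched weight is $\phi$. The density of $J_g$ relative to $\phi$ is bounded, so its Hermite series converges in $L^2(\phi)$. For odd $i$ we have $H_{i-1}(0)=(-1)^{(i-1)/2}(i-2)!!$. The limiting error at zero therefore has modulus
\[
\delta\phi(0)\edr^{-a^2/2}\sum_{i\geq j,\ i\text{ odd}}\rho^{i/2}(a^i-a)\frac{(i-2)!!}{i!}.
\]
All the terms are positive. By Stirling's formula, the first contributes at least $c\rho^{j/2}/j$.

Finally, let $\rho>1/2$, and let $g\phi$ be the density of $(1-\varepsilon)N(0,\varepsilon)+\varepsilon N(0,1)$. Then $g$ is continuous, bounded and bounded away from zero, so the priors proportional to $hg$ lie in $\mathcal H_M$ for large $M$. The limit $J_g$ is a mixture of two centred normal laws, with variances $v_1=1-\rho+\rho\varepsilon$ and $1$. For small $\varepsilon$ its variance $v$ satisfies $v_1<v<1/2$. We have
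\[
\E[g(U)H_{2i}(Y/\sqrt v)]=(2i-1)!!\,\bigl\{(1-\varepsilon)(v_1/v-1)^i+\varepsilon(1/v-1)^i\bigr\}.
\]
By \eqref{eq:H2}, for large $i$ the distribution functions of the limiting approximants of orders $2i-1$ and $2i$ differ by at least $c\,(1/v-1)^i/i$ in the supremum norm. This tends to infinity, so their errors cannot both remain bounded.\qed

\noindent\textsc{Proof of Theorem 3.} Take the PD prior as the reference, so that (A) holds. In \eqref{eq:joint}, $D_n(0)$ and $D_n(0)T$ are then independent. The identity $\int x^{-a}f_\sigma(x)\,\ddr x=\Gamma(1+a/\sigma)/\Gamma(1+a)$ gives, for $\lambda$ near zero,
\[
\E_n[T^{-\lambda}]=\frac{\Gamma(k_n+(\theta+\lambda)/\sigma)\,\Gamma(n+\theta)}{\Gamma(k_n+\theta/\sigma)\,\Gamma(n+\theta+\lambda)}.
\]
For $i\geq2$, the $i$-th cumulant of $\log T$ is therefore $O(k_n^{1-i})$. Since $U_n$ is tight, each of its moments is bounded in $n$.

Let $\Omega_n$ be the supremum of the Kolmogorov distances between the posteriors of two $r$-equivalent priors in $\mathcal S_\beta$. Then $\Omega_n/2\leq R_{n,r}(\mathcal S_\beta)\leq\Omega_n$. The upper bound is obtained by returning the posterior of any prior in $\mathcal S_\beta$ that has the given moments.

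\smallskip\noindent\emph{Upper bounds.} Put $d=\min(\beta,r+1)$. The difference between two such posteriors can be written as $c_n^{-d}\,\E_n[e_n(U_n);Y_n\in\cdot\,]$, where $c_n^{-d}e_n$ is the difference between their normalized tilting functions. Then $\|e_n^{(d)}\|_\infty\leq2$, and $\E_n[e_n(U_n)Y_n^j]=0$ for $j\leq r$.

Write $e_n$ as its Taylor polynomial of degree $d-1$ at zero plus a remainder bounded by $2|u|^d$. The matrix $(\E_n[U_n^iY_n^j])_{0\leq i,j<d}$ has an invertible limit. The conditions with $j<d$ therefore bound the Taylor coefficients, for large $n$, by a constant depending only on $\rho$ and $d$. Along a subsequence, $e_n$ converges locally uniformly to a function $e$ with $|e(u)|\leq C_{\rho,d}(1+|u|)^d$. By (C2), the moments of $\ddr J_e$ up to order $r$ vanish, so that $J_{e,r}=0$. Lemma 3(i) now gives
\[
\limsup_nc_n^d\,\Omega_n\leq C_{\rho,d}\,r^{(d-1)/2}\kappa^{r/2}.
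\]
Since $c_n/\sqrt{k_n}$ has a positive limit depending only on $\sigma$ and $w$, both upper bounds follow.

\smallskip\noindent\emph{Lower bound for $r\geq\beta$.} Let $e_n$ be the correction of $e_r^\ast$ given by Lemma 2. Put $g(\log t)=\delta(c_n\sqrt r)^{-\beta}e_n(u)$, where $u=-c_n\log(t/t_n)$. By Lemma 3(ii), this defines a prior in $\mathcal S_\beta$ for large $n$, provided $\delta$ is small enough, depending only on $\beta$. This prior is $r$-equivalent to $h$. By (C2), $\liminf_nc_n^\beta\Omega_n\geq\delta r^{-\beta/2}|J_{e_r^\ast}(0)|$, as required.

\smallskip\noindent\emph{Lower bound for $r<\beta$.} Choose a monic polynomial $P_n$ of degree $r+1$ such that $\E_n[P_n(U_n)\chi(U_n/c_n)Y_n^j]=0$ for $j\leq r$. This linear system converges to the one that defines $H_{r+1}$. It therefore has a solution for large $n$, and $P_n\to H_{r+1}$. Put $g(\log t)=\delta c_n^{-(r+1)}P_n(u)\chi(u/c_n)$. As a function of $s=u/c_n$, this is $\delta\chi(s)$ times a polynomial with bounded coefficients. For small $\delta$ it defines a prior in $\mathcal S_\beta$ that is $r$-equivalent to $h$. By (C2),
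\[
\liminf_nc_n^{r+1}\Omega_n\geq\delta\|J_{H_{r+1}}\|_\infty=\delta\rho^{(r+1)/2}\|H_r\phi\|_\infty>0.
\]
This completes the proof.\qed

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Akhiezer, N.I. (1965). \textit{The Classical Moment Problem}. Oliver and Boyd.

Arbel, J. and Favaro, S. (2021). Approximating predictive probabilities of Gibbs-type priors. \textit{Sankhya A} \textbf{83}, 496--519.

Arbel, J., Favaro, S., Nipoti, B., and Teh, Y.W. (2017). Bayesian nonparametric inference for discovery probabilities: credible intervals and large sample asymptotics. \textit{Statist. Sinica} \textbf{27}, 839--858. arXiv:1506.04915.

Arbel, J., Lijoi, A., and Nipoti, B. (2016). Full Bayesian inference with hazard mixture models. \textit{Comput. Statist. Data Anal.} \textbf{93}, 359--372.

Contardi, C., Dolera, E., and Favaro, S. (2025). Gaussian credible intervals in Bayesian nonparametric estimation of the unseen. arXiv:2501.16008.

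Cram\'er, H. (1946). \textit{Mathematical Methods of Statistics}. Princeton University Press.

Deift, P., Kriecherbauer, T., McLaughlin, K.T.-R., Venakides, S., and Zhou, X. (1999). Strong asymptotics of orthogonal polynomials with respect to exponential weights. \textit{Comm. Pure Appl. Math.} \textbf{52}, 1491--1552.

DeRobertis, L. and Hartigan, J.A. (1981). Bayesian inference using intervals of measures. \textit{Ann. Statist.} \textbf{9}, 235--244.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. \textit{J. Math. Sci.} \textbf{138}, 5674--5685.

Good, I.J. (1953). The population frequencies of species and the estimation of population parameters. \textit{Biometrika} \textbf{40}, 237--264.

Lijoi, A., Mena, R.H., and Pr\"unster, I. (2007). Bayesian nonparametric estimation of the probability of discovering new species. \textit{Biometrika} \textbf{94}, 769--786.

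Lindsay, B.G. and Basak, P. (2000). Moments determine the tail of a distribution (but not much else). \textit{Amer. Statist.} \textbf{54}, 248--251.

Ma, Y., Wu, Y., and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Pitman, J. (2003). Poisson--Kingman partitions. In \textit{Science and Statistics: A Festschrift for Terry Speed}. IMS Lecture Notes Monograph Series \textbf{40}, 1--34.

Provost, S.B. (2005). Moment-based density approximants. \textit{Mathematica J.} \textbf{9}, 727--756.

Szeg\H{o}, G. (1975). \textit{Orthogonal Polynomials}, 4th edition. American Mathematical Society.

Tang, T. (1993). The Hermite spectral method for Gaussian-type functions. \textit{SIAM J. Sci. Comput.} \textbf{14}, 594--606.

Wu, Y. and Verd\'u, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. In \textit{Proc. 48th Allerton Conference on Communication, Control, and Computing}.

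Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \textit{Ann. Statist.} \textbf{48}, 1981--2007.

Yi, J. and You, L. (2026). The price of similarity in Good--Turing estimation. arXiv:2611.38912.

Zolotarev, V.M. (1986). \textit{One-dimensional Stable Distributions}. American Mathematical Society.

\end{document}
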